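# The Limits of Linearity in Causal Relevance

Claude

*Autonomous unpublished manuscript*

## Abstract

Bonet's Linearity axiom says that if two mediators do not influence each other, and holding either one fixed blocks the effect of $X$ on $Y$, then there is no effect. We determine how far the axiom extends to mediators that communicate through $k$ further variables. Models may have feedback, but must have a unique solution under every intervention.

In recursive models, and in binary models, an effect can need $k+1$ such mediators and no more. With feedback and unrestricted mediator domains the maximum is exactly $2N-1$, where $N<\infty$ is the number of joint values of the $k$ variables. If all variables have at most $d$ values, the maximum is $\Theta(kd\log d)$ for $k,d\ge2$. We deduce that relevance statements about $d+3$ variables distinguish $d+1$ values from $d$, and that statements about five ternary variables can certify feedback.

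## 1 Introduction

Suppose an experimenter reports: "Changing $X$ changes $Y$, but the effect disappears whenever one of $V_1,\dots,V_m$ is held fixed." What does this say about the way the $V_j$ are connected? The question belongs to the logic of causal relevance developed by Galles and Pearl [5]. Bonet [1] gave a first answer with his axiom of *Linearity*: of two such mediators, one must influence the other.

Linearity says nothing about how much communication is needed. Let the mediators influence one another only through a set $K$ of $k$ variables, which we call *links*. In a recursive model the effect travels along a path, and a link must separate each mediator from the next. Feedback allows a link to be reused. Bonet's proof that relevance can detect feedback [1, Theorem 11] sends a signal twice through a variable whose value is a pair, with one coordinate for each passage. Repeating this device gives about $\log_2N$ mediators when $K$ has $N$ joint values.

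The true limit is exponentially larger. We prove the following values for the largest possible $m$.

| Models (all uniquely solvable) | Largest $m$ |
|---|---|
| recursive, arbitrary domains | $k+1$ |
| all variables binary | $k+1$ |
| at most $d\ge2$ values per variable, $k=1$ | between $d$ and $2d-1$ |
| at most $d\ge2$ values per variable, $k\ge2$ | $\Theta(kd\log d)$ |
| any given finite link domains, mediators unrestricted | $2N-1$ |

Each upper bound is a sound axiom scheme, and each lower bound is a family of countermodels to stronger schemes. Linearity is the case $k=0$, $N=1$ of the last row. The same row shows that $k$ binary links can serve $2^{k+1}-1$ mediators.

The closest earlier work is [1]. Its path-shaped witnesses suggest the first row, which we include for comparison. Halpern [6] axiomatized counterfactuals for fixed finite domains in a language that names individual values, which relevance statements cannot do. For binary systems, Richard [8] and Bosshard and Gärtner [2] characterized the minimal failures of unique solvability and found a parity structure in them. Our upper bounds also rest on parity, but allow larger domains. Other bounds on domain size concern different data: distributions over acyclic graphs [4], or the control needed to break the cycles of a process [9]. Apart from Dilworth's theorem, our proofs are self-contained.

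Section 2 fixes the models and the language. Section 3 states the axioms, proves them sound and builds the countermodels. It also characterizes the possible families of blocking sets when the link domains and the graph among the mediators are prescribed. Section 4 applies the results to detecting feedback and bounding domain sizes, and Section 5 is a summary.

## 2 Model Theory

We use the framework of [1]. There is a finite set $\mathcal X$ of endogenous variables, each with a non-empty domain that may vary from model to model. Juxtaposition denotes union, $\#$ denotes cardinality, and $\langle n\rangle=\{0,\dots,n-1\}$.

### 2.1 Causal Models

A causal model $T$ has an exogenous domain $\mathcal U$ and one equation $V=F_V$ for each $V\in\mathcal X$. Here $F_V$ is a function of $u\in\mathcal U$ and of the variables other than $V$.

An *intervention* $w$ assigns values to a set $W\subseteq\mathcal X$. Variables in $W$ are *fixed* and the others are *free*. A *solution* of $w$, for a given $u$, is a valuation of $\mathcal X$ that agrees with $w$ and satisfies the equations of the free variables. The class $\mathcal T_{\rm uniq}$ consists of the models in which every intervention has exactly one solution for every $u$. We write $[w]V$ for the value of $V$ in that solution, leaving $u$ implicit.

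The following is a form of the composition and reversibility properties of [5].

**Lemma 1** *Let $T\in\mathcal T_{\rm uniq}$, let $V$ be free under $w$, and let $v$ be a value of $V$. For each $u$ the following are equivalent:*

- *(a) $[w]V=v$;*
- *(b) $w$ and $(w,v)$ have the same solution;*
- *(c) the solution of $(w,v)$ satisfies the equation of $V$.*

*Proof:* Under (a), the solution of $w$ also solves $(w,v)$, which gives (b). Clearly (b) implies (c). Under (c), the solution of $(w,v)$ also solves $w$, which gives (a). ∎

### 2.2 Language and Interpretation

Formulas are boolean combinations of atoms $(X\nrightarrow Y|Z)$. We need only atoms in which $X$ and $Y$ are distinct single variables and $Z\subseteq\mathcal X\setminus XY$.

**Definition 1** *A model satisfies $(X\nrightarrow Y|Z)$ if $[x,w]Y=[x',w]Y$ for all $u$, all values $x,x'$ of $X$, and all interventions $w$ on sets $W$ with $Z\subseteq W\subseteq\mathcal X\setminus XY$.*

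An atom stays true when $Z$ grows, a property known as Strong Union. A *channel* from $X$ to $Y$ is a minimal set $C\subseteq\mathcal X\setminus XY$ for which $(X\nrightarrow Y|\mathcal X\setminus XYC)$ is false. Thus $(X\nrightarrow Y|Z)$ holds exactly when $Z$ meets every channel.

### 2.3 Classes of Models

The graph $G(T,u)$ has an edge $V\to V'$ when $F_{V'}$ depends on $V$ at $u$, and $G(T)$ is the union of these graphs. A model is *recursive* if every $G(T,u)$ is acyclic. The recursive models form $\mathcal T_{\rm rec}$. We write $\mathcal T_d$ for the models in $\mathcal T_{\rm uniq}$ whose endogenous variables all have at most $d$ values.

As in [1], $\mathcal T\le\mathcal T'$ means that every model in $\mathcal T$ satisfies the same relevance formulas as some model in $\mathcal T'$. We write $\mathcal T<\mathcal T'$ if, in addition, the converse fails.

## 3 Axioms

Let $X,Y,V_1,\dots,V_m$ be distinct variables, with $m\ge1$. Let $K$ and $Z$ be disjoint sets of other variables. We study the scheme

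$$L_m(K):\qquad \bigwedge_j (X\nrightarrow Y|ZV_j)\ \ \&\ \ \bigwedge_{i\ne j}(V_i\nrightarrow V_j|ZXYK)\ \Rightarrow\ (X\nrightarrow Y|Z).$$

We call its two conjunctions the *blocking* premises and the *separation* premises. For single variables, Linearity (axiom A8 of [1]) follows from $L_2(\emptyset)$ by Strong Union.

Soundness comes from the next lemma.

**Lemma 2 (Covering)** *Let $T\in\mathcal T_{\rm uniq}$ satisfy the premises of $L_m(K)$. Fix $u$, values $x_0,x_1$ of $X$, and an intervention $w$ on a set $W\supseteq Z$ disjoint from $XYV_1\cdots V_m$. Put $y=[x_0,w]Y$.*

*A **state** is a pair $c=(x,t)$, where $x\in\{x_0,x_1\}$ and $t$ is a valuation of $K\setminus W$. Put $Q_j(c)=[c,w,y]V_j$. If there are values $a_1,\dots,a_m$ such that every state $c$ has $Q_j(c)=a_j$ for some $j$, then $[x_1,w]Y=y$.*

*Proof:* For $J\subseteq\{1,\dots,m\}$, let $a_J$ be the intervention setting $V_j=a_j$ for $j\in J$. We first show that

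$$[c,w,y,a_J]V_j=Q_j(c)\qquad\text{for } j\notin J. \tag{1}$$

Take $i\in J$. By separation, replacing $a_i$ with $[c,w,y,a_{J\setminus\{i\}}]V_i$ does not change $V_j$. By Lemma 1 we may then free $V_i$. Induction on $\#J$ gives (1).

Fix $x\in\{x_0,x_1\}$, and let $s_J$ be the solution of $(x,w,y,a_J)$. Let $c$ be the state occurring in $s_J$, and let $j$ be the least index with $Q_j(c)=a_j$. Put $J'=J\mathbin\triangle\{j\}$.

By (1) and Lemma 1, the interventions $(c,w,y,a_J)$ and $(c,w,y,a_{J'})$ have the same solution. This solution is $s_J$, since $s_J$ solves the first of them. One of the two interventions fixes $V_j$ and the other leaves it free. Hence $s_J$ both gives $V_j$ the value $a_j$ and satisfies the equation of $V_j$. Therefore $s_J$ solves $(x,w,y,a_{J'})$, that is, $s_{J'}=s_J$.

Since $j$ was determined by $s_J$, the map $J\mapsto J'$ is an involution. It has no fixed points and it preserves solutions. So the number of $J$ for which $s_J$ satisfies the equation of $Y$ is even. By Lemma 1, this says that

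$$\#\{J:[x,w,a_J]Y=y\}\ \text{ is even.}$$

By blocking, a non-empty $J$ is counted for $x_0$ if and only if it is counted for $x_1$. Parity forces the same for $J=\emptyset$. ∎

**Theorem 3** *Let $T\in\mathcal T_{\rm uniq}$, let $k=\#K$, and let $N$ be the number of valuations of $K$. Then $T\models L_m(K)$ in each of these cases:*

- *(i) $N$ is finite and $m\ge2N$;*
- *(ii) $N$ is finite, each $V_j$ has at most $d$ values, and $2N(1-1/d)^m<1$;*
- *(iii) $T$ is recursive and $m\ge k+2$.*

*Proof:* Assume the premises. An intervention that fixes a mediator is handled by blocking. For the other interventions we use Lemma 2, in which there are at most $2N$ states.

*(i).* Assign a different index $j$ to each state $c$, and put $a_j=Q_j(c)$.

*(ii).* Choose the $a_j$ in turn, taking a most frequent value of $Q_j$ on the states not yet covered. Each choice covers at least a fraction $1/d$ of those states. Fewer than one state remains at the end.

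*(iii).* An atom holds if and only if it holds at every $u$, so we may assume $\mathcal U=\{u\}$. Order the variables topologically. There are mediators $V_i$ before $V_j$ with no link between them in this order. Clearly $(V_j\nrightarrow V_i|ZXY)$.

We claim that also $(V_i\nrightarrow V_j|ZXY)$. Consider an intervention in the definition of this atom. The free links before $V_i$ take values independent of the value given to $V_i$, so they can be fixed at those values. The free links after $V_j$ can be fixed arbitrarily without changing $V_j$. All links are now fixed, and separation proves the claim.

Thus $V_i$ and $V_j$ satisfy the premises of $L_2(\emptyset)$, which holds by (i). ∎

**Example 1:** Let each binary variable in the chain

$$X\to V_1\to P_1\to V_2\to\cdots\to P_k\to V_{k+1}\to Y$$

copy its predecessor. This model falsifies $L_{k+1}(\{P_1,\dots,P_k\})$, so (iii) is sharp. ∎

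In the countermodels below, $\mathcal U$ is a singleton, $Z=\emptyset$, the variables $X,Y$ are binary, and $F_X=0$. Mediators read only $X$ and the links, so separation is automatic.

### 3.1 Links with Prescribed Domains

We show that Theorem 3(i) is sharp for all finite link domains. One-valued links play no role, so let $K=\{P_1,\dots,P_k\}$, with $k\ge0$ and domain sizes $2\le d_1\le\dots\le d_k$. Put $P_0=X$, $d_0=2$ and $N=d_1\cdots d_k$.

Every mediator will report the joint value of $P_0,\dots,P_k$. Each link will read only the reports that disagree with the preceding $P_i$. Such reports can come only from fixed mediators, and this ensures unique solutions.

Let $b_0=1$ and $b_{i+1}=b_id_i$. A *position* is a member of $\langle2N\rangle$. It has a unique expansion $\sum_{i=0}^k n_ib_i$ with digits $n_i\in\langle d_i\rangle$.

For $0\le i\le k$, an *$i$-interval* is a set of positions of the form $\{qb_i,\dots,(q+1)b_i-1\}$. Its *label* is $q\bmod d_i$, the $i$-th digit of its members. For $i<k$, each $(i+1)$-interval consists of $d_i$ consecutive $i$-intervals, its *children*, labelled $0,\dots,d_i-1$.

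**Definition 2** *A set $R$ of positions **breaks** at an interval $I$ if it contains every position below $I$ and none above $I$. For $s\in\langle d_i\rangle$, the pair $(i,s)$ is **live** for $R$ if $R$ breaks at some $i$-interval labelled $s$. A position is **visible** from $(i,s)$ if its $i$-th digit is not $s$.*

Liveness of $(i,s)$ generally depends on invisible positions. Even so, it can be passed to the next level using only the visible ones.

**Lemma 4** *For each $i<k$ there is a function $f_i(s,R)\in\langle d_{i+1}\rangle$ such that $(i+1,f_i(s,R))$ is live for $R$ if and only if $(i,s)$ is. It depends only on $s$ and on the members of $R$ visible from $(i,s)$.*

*Proof:* Fix $s$ and $R$. Call an interval *plausible* if $R$ contains every visible position below it and no visible position above it. An interval at which $R$ breaks is plausible, and so is the parent of a plausible interval.

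No visible position lies between two disjoint plausible intervals, since it would be both in and out of $R$. There is a visible position between any two $i$-intervals labelled $s$, and there is one inside every $(i+1)$-interval. Hence:

- (a) At most one $i$-interval labelled $s$ is plausible.
- (b) At most two $(i+1)$-intervals are plausible. If there are two, they are adjacent and have different labels.

*Case 1: an $i$-interval $I$ labelled $s$ is plausible.* Let $f_i(s,R)$ be the label of its parent $I^+$.

If $(i,s)$ is live, then $R$ breaks at $I$ by (a), and hence at $I^+$. Conversely, suppose $R$ breaks at an $(i+1)$-interval with the label of $I^+$. By (b) that interval is $I^+$. All positions in $I^+\setminus I$ are visible and $I$ is plausible, so $R$ breaks at $I$.

*Case 2: no such interval is plausible.* Then $(i,s)$ is not live. Let $f_i(s,R)$ be the least label carried by no plausible $(i+1)$-interval. The resulting pair is not live either, so it remains to show that such a label exists.

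If $d_{i+1}\ge3$, this follows from (b). If $d_{i+1}=2$, then $d_i=2$. Suppose two adjacent $(i+1)$-intervals $J<J'$ were plausible. The visible members of $R$ would be exactly the visible positions up to the end of $J$. The last child of $J$ and the first child of $J'$ would then both be plausible. They have labels 1 and 0, so one is labelled $s$, a contradiction. Thus at most one of the two labels is taken. ∎

**Theorem 5** *For $0\le m\le2N-1$ there is a model in $\mathcal T_{\rm uniq}$ on $XYKV_1\cdots V_m$, with the given link domains, whose only channel from $X$ to $Y$ is $KV_1\cdots V_m$. Its mediators have $2N$ values and read only $X$ and $K$.*

*Consequently, $L_m(K)$ is valid over the models of $\mathcal T_{\rm uniq}$ with these link domains if and only if $m\ge2N$.*

*Proof:* Let $f_k(s,R)$ be 1 if $(k,s)$ is live for $R$, and 0 otherwise. Only one $k$-interval has label $s$, and it consists of the invisible positions. So $f_k$ too depends only on $s$ and the visible members of $R$.

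Let $R$ denote the set of values of $V_1,\dots,V_m$. The equations are

$$V_j=\sum_{i=0}^kP_ib_i,\qquad P_{i+1}=f_i(P_i,R)\quad(0\le i<k),\qquad Y=f_k(P_k,R).$$

Take any intervention, and let $A$ be the set of values it gives to mediators. Consider a valuation that agrees with the intervention and satisfies the equations of the free mediators. A member of $R\setminus A$ has digits $P_0,\dots,P_k$, so it is invisible from every $(i,P_i)$. Replacing $R$ by the constant $A$ therefore leaves the set of solutions unchanged. The new system is acyclic, so there is exactly one solution.

If a link is fixed, the new system shows that $Y$ does not depend on $X$. Suppose all links are free and $X=x$. By Lemma 4, $Y=1$ exactly when $(0,x)$ is live for $A$, that is, when

$$A\setminus\{p\}=\langle p\rangle\quad\text{for some position } p\equiv x\pmod 2. \tag{2}$$

Since $\#A<2N$, there are three possibilities:

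- If $A$ is not of the form $\langle n\rangle$, then (2) fails for both values of $x$.
- If $A=\langle n\rangle$ with $0<n<2N$, then (2) holds for both, using $p=n-1$ and $p=n$.
- If $A=\emptyset$, then (2) holds only for $x=0$.

So $X$ affects $Y$ precisely when no link and no mediator is fixed. The last assertion of the theorem now follows from Theorem 3(i). ∎

**Example 2:** One binary link $P$ serves three mediators $V_j=X+2P$. The construction gives

$$P=1\iff\begin{cases}R\cap\{1,3\}=\{1\}&\text{if }X=0,\\ R\cap\{0,2\}\in\{\emptyset,\{0,2\}\}&\text{if }X=1,\end{cases}$$

$$Y=1\iff\begin{cases}R\subseteq\{0,1\}&\text{if }P=0,\\ R\supseteq\{0,1\}&\text{if }P=1.\end{cases}$$

When only $X$ is fixed, $Y=1-X$. Fixing any of the four intermediate variables removes the effect. ∎

**Completeness**

Fix $X$ and $Y$, and divide the other variables into $K$ and $M$. Prescribe a finite size $d_P\ge2$ for each $P\in K$, and a loopless directed graph $H$ on $M$. Call $T\in\mathcal T_{\rm uniq}$ *admissible* if it has these link sizes and every edge of $G(T)$ within $M$ belongs to $H$. Other domains and edges are unrestricted. We show that the bound $2N$ is the only constraint on the channels of admissible models.

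For $S\subseteq M$, let $\operatorname{wd}(S)$ be the largest number of vertices of $S$ none of which can reach another in the induced graph $H[S]$. We use Dilworth's theorem [3]: a finite partial order whose largest antichain has $m$ elements is a union of $m$ chains.

**Theorem 6** *A family $\mathcal C$ of pairwise incomparable subsets of $KM$ is the family of channels from $X$ to $Y$ of some admissible model if and only if every $C\in\mathcal C$ satisfies*

$$\operatorname{wd}(C\cap M)<2\prod_{P\in C\cap K}d_P. \tag{3}$$

*Proof:* *Necessity.* Let $C$ be a channel, and let $V_1,\dots,V_m$ attain $\operatorname{wd}(C\cap M)$. We may assume $m\ge1$. Consider $L_m(C\cap K)$ with $Z=\mathcal X\setminus XYC$. Its conclusion is false, and its blocking premises hold by minimality of $C$.

For separation, take an intervention that fixes $V_i$ and everything outside $C\cap M$, and leaves $V_j$ free. Let $B$ consist of $V_j$ and the free variables that reach it in $G(T)$ through free variables. The equations of $B$ depend on no other free variable. They do not depend on $V_i$ either, because $V_i$ cannot reach $V_j$ in $H[C\cap M]$. They have a unique solution, as one sees by fixing everything outside $B$. So $V_j$ does not depend on $V_i$, and Theorem 3(i) gives (3).

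*Sufficiency.* First take one set $C$ satisfying (3), and put $m=\operatorname{wd}(C\cap M)$. Order the strong components of $H[C\cap M]$ by reachability. They are covered by $m$ chains, so $C\cap M$ is covered by $m$ directed walks in $H[C\cap M]$.

Use the model of Theorem 5 for the links $C\cap K$, with these walks in place of the mediators. Each visit of a walk to a variable gets its own register, which holds a position. The value of a variable is the tuple of its registers. The first register of a walk equals $\sum_iP_ib_i$, and each later one copies its predecessor. Let $R$ be the set of values of the last registers. Variables outside $XYC$ are constant and are read by no equation.

Given an intervention, let $A$ collect the value of the last fixed register on each walk that has one. As before, $R$ can be replaced by $A$, and the resulting system on links and registers is acyclic. We have $\#A\le m$, and $A$ is empty exactly when all of $C\cap M$ is free. The proof of Theorem 5 now shows that $C$ is the only channel. Call this model $T_C$.

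Enlarge the domains in $M$ so that all the $T_C$ have the same domains, letting the equations read each new value as some chosen old value. This changes no atom. Then form the direct sum of [1]: take $\mathcal U=\mathcal C$, and use the equations of $T_C$ when $u=C$. An atom holds in the sum if and only if it holds in every summand, so the channels of the sum are the members of $\mathcal C$. For $\mathcal C=\emptyset$, use constant equations. ∎

### 3.2 Models with Bounded Domains

The mediators of Theorem 5 have large domains. We now bound all domains at once. Let $\mu(k,d)$ be the largest $m$ for which an instance of $L_m(K)$ with $\#K=k$ fails in $\mathcal T_d$, over any $\mathcal X$. Our countermodels are assembled from pieces of the following kind.

**Definition 3 (Relay)** *A relay is a system of equations for some links and mediators, in which the mediators read only the links. The links may also read an input bit $s$. There is an output bit, which is a function of the links and mediators. We require that:*

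- *(i) every intervention has a unique solution for each $s$;*
- *(ii) if nothing is fixed, the output equals $s$;*
- *(iii) if some mediator is fixed, the output does not depend on $s$.*

Relays can be put in series. Start with one extra mediator $V_0=X$ and use it as the first input. Substitute each output for the next input, and let $Y$ be the last output. The relays can be solved one after another, so the model is in $\mathcal T_{\rm uniq}$. It falsifies $L_m(K)$, where $K$ contains all the links and $m$ counts all the mediators.

**Lemma 7** *For every $d\ge2$ there is a relay with one link and $d-1$ mediators, all with $d$ values.*

*Proof:* All domains are $\langle d\rangle$. Each mediator copies the link $P$, and $R$ is the set of values of the mediators.

There is at most one $p\in\langle d\rangle$ of parity $s$ such that $R$ and $\langle p\rangle$ have the same members of parity $1-s$. Let $P$ be this $p$ if it exists, and let $P=s$ otherwise. The output is 0 if $R\setminus\{P\}=\langle P\rangle$, and 1 otherwise.

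If $P$ is fixed, the solution is unique and does not depend on $s$. Suppose $P$ is free, and let $A$ be the set of values of the fixed mediators. In any solution $P$ has parity $s$, so its equation ignores the free mediators. We may therefore replace $R$ by $A$ in that equation, which proves (i).

Since $R\setminus\{P\}=A\setminus\{P\}$, the output is 0 exactly when $A\setminus\{p\}=\langle p\rangle$ for some $p\in\langle d\rangle$ of parity $s$. As $\#A<d$, the three possibilities listed after (2) give (ii) and (iii). ∎

With two links we can gain a factor of order $\log d$. We use a pointer that leaves many cells unread while its two possible trajectories merge. The merging idea is that of the Kruskal count [7].

**Lemma 8** *For every $d\ge64$ there is a relay with two links and at least $\lfloor\log_{64}d\rfloor\,d/9$ mediators, all with at most $d$ values.*

*Proof:* Put $r=\lfloor\log_{64}d\rfloor$, and let $b=4h$ be the largest multiple of 4 with $b^2\le d$. Then $b\ge8^r\ge8$. Also $\sqrt d<b+4\le3b/2$, so $b^2/4>d/9$.

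*Scans.* A scan acts on cells $0,\dots,b-1$, some of which are marked. A pointer starts at 0 or 1. While the pointer is below $b$ and fewer than $3h$ cells have been read, the scan reads the current cell. It advances by 1 if the cell is marked and by 2 if not. The result is the parity of the final pointer. Scans have three properties:

- (S1) At least $h$ cells are not read.
- (S2) If no cell is marked, the result equals the starting bit.
- (S3) If between 1 and $2h$ cells are marked, the result does not depend on the starting bit.

The first two are immediate. In (S3), $3h$ reads would advance the pointer by at least $6h-2h=b$, so the limit on reads has no effect. Let $i$ be the first marked cell. The pointer that starts with the parity of $i$ reaches $i$ and then $i+1$. The other reaches $i+1$ in steps of 2. From there they coincide.

*A set of words.* There is a set $D\subseteq\langle b\rangle^r$ of at most $br4^r$ words that meets every product $S_1\times\dots\times S_r\subseteq\langle b\rangle^r$ with all $\#S_g\ge h$. Indeed, $br4^r$ independent uniform words miss a given product with probability at most

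$$(1-4^{-r})^{br4^r}\le e^{-br},$$

and there are at most $2^{br}$ products. Fix such a set $D$ and order it. Since $2r\le2^r$, we have $2\,\#D\le8^rb\le b^2\le d$.

*The equations.* The links are $P=(\rho,s')$ and $P'=(\kappa,s'')$, both with domain $D\times\{0,1\}$. The output is $s''$.

There are $r$ groups of $4h^2=b^2/4$ mediators, with domain $\langle b\rangle\times\langle b\rangle$. We view this domain as a table of rows and columns. Each mediator in group $g$ equals $(\rho_g,\kappa_g)$.

Let $R_g$ be the set of values in group $g$. A row is *heavy* for $R_g$ if it contains more than $2h$ members of $R_g$. Since $\#R_g\le4h^2$, fewer than $2h$ rows are heavy.

Each link runs a sequence of scans, starting each scan after the first from the result of the one before.

- The equation of $P$ starts from $s$ and runs one scan for each $g=1,\dots,r$. The cells of scan $g$ are the rows, marked when heavy for $R_g$. The last result is $s'$. The word $\rho$ is the first in $D$ such that $\rho_g$ is unread in scan $g$ for every $g$.
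- The equation of $P'$ reads $P=(\rho,s')$. It starts from $s'$ and runs one scan for each group $g$ and row $a$, in a fixed order. The cells of scan $(g,a)$ are the columns $e$, marked when $(a,e)\in R_g$. The last result is $s''$. The word $\kappa$ is the first in $D$ such that $\kappa_g$ is unread in scan $(g,\rho_g)$ for every $g$.

Both words exist by (S1) and the choice of $D$.

*Verification.* Take an intervention, and let $A_g$ be the set of fixed values in group $g$. Consider a valuation that agrees with the intervention and satisfies the equations of the free mediators. Then $R_g$ and $A_g$ differ at most in the entry $(\rho_g,\kappa_g)$.

Suppose the procedure for $P$ returns the current value of $P$ on one of the inputs $(R_g)_g$ and $(A_g)_g$. It then never reads row $\rho_g$ in scan $g$, so it runs identically on the other input. The same argument applies to $P'$, which never reads column $\kappa_g$ in scan $(g,\rho_g)$. Hence replacing every $R_g$ by $A_g$ leaves the set of solutions unchanged. The new system is acyclic, which proves (i). Property (ii) follows from (S2).

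For (iii), suppose some $A_g$ is non-empty. If $P$ or $P'$ is fixed, then $s''$ does not depend on $s$. Otherwise $s''$ is obtained from $s$ by $r+rb$ successive scans, whose marks depend only on the intervention. If $A_g$ has a heavy row, (S3) applies to scan $g$. If it has none, (S3) applies to scan $(g,a)$ for any row $a$ that meets $A_g$. In both cases $s''$ does not depend on $s$. ∎

**Theorem 9** *For $k\ge1$ and $d\ge2$,*

$$\max\Big\{k(d-1)+1,\ \ \lfloor k/2\rfloor\,\lfloor\log_{64}d\rfloor\,\frac d9\Big\}\ \le\ \mu(k,d)\ \le\ d\ln(2d^k).$$

*Moreover, $\mu(k,2)=k+1$ and $d\le\mu(1,d)\le2d-1$. For $k,d\ge2$ we have $\mu(k,d)=\Theta(kd\log d)$, with absolute constants.*

*Proof:* For the first lower bound, put $k$ relays from Lemma 7 in series. The second is trivial for $d<64$. For $d\ge64$, use $\lfloor k/2\rfloor$ relays from Lemma 8, adding one from Lemma 7 if $k$ is odd.

If $L_m(K)$ fails in $\mathcal T_d$, then Theorem 3(ii) gives $2d^k(1-1/d)^m\ge1$. This implies $m\le d\ln(2d^k)$, and it implies $m\le k+1$ when $d=2$. For $k=1$, Theorem 3(i) gives $m\le2d-1$.

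For $k\ge2$, the upper bound is within an absolute constant factor of the first lower bound when $d<64$, and of the second when $d\ge64$. ∎

## 4 Applications

Bonet proposed using relevance statements to test whether a model is recursive [1, Section 4]. Our bounds make such a test quantitative. If $L_m(K)$ fails with $m\ge\#K+2$, then the model has feedback, some variable has at least three values, and $K$ has more than $m/2$ joint values. All three conclusions come from statements that mention no value of any variable.

One more group of premises gives an exact threshold for every domain size. For $d\ge2$, let $\eta_d$ be the following formula on $d+3$ variables, where $L_d$ is taken with $Z=\emptyset$:

$$\eta_d:\qquad\bigwedge_{j=1}^d(X\nrightarrow V_j|P)\ \Rightarrow\ L_d(\{P\}).$$

**Theorem 10** *Let $d\ge2$. The formula $\eta_d$*

- *(i) holds in every model of $\mathcal T_{\rm uniq}$ in which $P$ has at most $d$ values;*
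- *(ii) holds in every recursive model, whatever its domains;*
- *(iii) fails in some model of $\mathcal T_{d+1}$.*

*Hence $\mathcal T_d<\mathcal T_{d+1}$ whenever $\#\mathcal X\ge d+3$, and $\mathcal T_3\not\le\mathcal T_{\rm rec}$ whenever $\#\mathcal X\ge5$.*

*Proof:* In (i) and (ii), assume all the premises. Interventions that fix a mediator are again handled by blocking.

*(i).* The new premises make $Q_j(x,t)$ in Lemma 2 independent of $x$. There are at most $d$ choices of $t$, so $d$ mediators cover all states.

*(ii).* Fix $u$ and a topological order. If $V_1$ and $V_2$ both follow $P$, the argument of Theorem 3(iii) applies to them. Otherwise one of them, say $V_1$, precedes $P$, so fixing $P$ does not change $V_1$. Let $w$ leave $X$, $Y$ and the mediators free. By the new premise, $a=[x,w]V_1$ does not depend on $x$. Lemma 1 and blocking give

$$[x,w]Y=[x,w,a]Y=[x',w,a]Y=[x',w]Y.$$

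*(iii).* Take the relay of Lemma 7 with $d+1$ values, input $X$ and output $Y$. Any further variables are constant and unread. ∎

The model that separates $\mathcal T_{\rm rec}$ from $\mathcal T_{\rm uniq}$ in [1] has a variable with at least four values. The case $d=2$ shows that three values suffice.

**Example 3:** Let $V_1=V_2=P$, with domain $\{0,1,2\}$, and let

$$P=\begin{cases}1&\text{if }X=1,\\ 2&\text{if }X=0\text{ and }1\in\{V_1,V_2\},\\ 0&\text{otherwise.}\end{cases}$$

Let $Y=0$ if $\{V_1,V_2\}\setminus\{P\}=\langle P\rangle$, and $Y=1$ otherwise. When only $X$ is fixed, $Y=X$. When some mediator is fixed and $P$ is free, $Y=0$ exactly when the fixed mediator values form $\{0\}$ or $\{0,1\}$, regardless of $X$. This model falsifies $\eta_2$, so no recursive model and no binary model has the same relevance relation. ∎

## 5 Summary

We have three main results.

1. Linearity extends to mediators that communicate through links with $N$ joint values, and the exact threshold is $2N$ mediators. This bound also characterizes the channels from $X$ to $Y$ when only the link domains and the graph among the mediators are constrained.
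2. With at most $d$ values per variable, $k\ge2$ links can serve $\Theta(kd\log d)$ mediators. For binary variables the number is $k+1$, as in recursive models.
3. Given enough variables, causal relevance separates every domain size from the next, and it detects feedback already with three values.

We have not determined the leading constant in Theorem 9. Nor do we know whether atoms with a single cause and a single effect can ever distinguish a binary model with feedback from all recursive models. Theorems 3 and 9 show only that the scheme $L_m(K)$ has the same threshold in the two classes.
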